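# Hyperedge Size and the Well-Posedness of Implicit Hypergraph Neural Networks: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit hypergraph neural network (IHGNN) defines node features by the equation $Z=\phi(MZW+\widetilde X)$, so it makes sense only when this equation has exactly one solution. The known guarantees are sufficient conditions that take no account of hyperedge size. In this work, we ask for which $k$ a given weight matrix is well-posed on every $k$-uniform hypergraph, and we determine all possible answers. For ReLU, the sets of sizes at which a rational matrix can fail are exactly the recursively enumerable sets closed under taking multiples. For example, one matrix is well-posed on all $k$-uniform hypergraphs precisely when $k$ is prime. It follows that well-posedness on all hypergraphs is undecidable at a fixed width, and so is well-posedness on all ordinary graphs. We further show that no finite system of polynomial or linear matrix inequalities describes the weights that are well-posed on all hypergraphs. Finally, the failure sets that persist under perturbation of the weights are exactly the empty set and the cofinite sets closed under multiples. For $\tanh$, these are all the failure sets.

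## 1 Introduction

Implicit models replace a stack of layers by a fixed-point equation (Bai et al., 2019; El Ghaoui et al., 2021). On graphs, this lets information travel arbitrarily far with a single weight matrix (Gu et al., 2020). The price is that the equation may have several solutions or none.

Li, Tang and Jiang (2025) introduced IHGNN, which uses the normalized hypergraph operator $M$. They point out that normalization makes the Perron–Frobenius condition *graph-agnostic*: the inequality $\lambda_{\max}(|W|)<1$ guarantees well-posedness on every admissible hypergraph at once. This matters whenever trained weights are reused on new data.

The condition treats pairs and groups of a thousand nodes alike. One might expect well-posedness itself to do so, since $M$ has spectrum in $[0,1]$ at every hyperedge size. This suggests a question.

> *If a weight matrix is well-posed on all hypergraphs with one hyperedge size, what follows about the other sizes?*

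Duplicating nodes shows that failure at size $k$ implies failure at every multiple of $k$. We prove that for ReLU and rational weights this is the only restriction, apart from the fact that failures can be enumerated.

Our contributions are the following.

- **Classification of failure sets.** Every recursively enumerable set of sizes that is closed under multiples is the failure set of a rational matrix of one fixed width. No other set occurs.
- **Limits of graph-agnostic conditions.** Well-posedness on all hypergraphs is $\Pi^0_1$-complete, and the set of weights with this property is not semialgebraic.
- **Robust classification.** We determine which failure sets hold on an open set of weights. In particular, there is a strict hierarchy in hyperedge size that survives perturbation, for both ReLU and $\tanh$.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and explains the construction. Section 5 lists open problems. All proofs are in Appendices A–D.

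## 2 Related Work

### 2.1 Well-Posedness of Implicit Models

Sufficient conditions come from Perron–Frobenius theory (Gu et al., 2020; El Ghaoui et al., 2021), monotone operators (Winston and Kolter, 2020; Baker et al., 2023), diagonal stability (Revay et al., 2020) and non-Euclidean contraction (Jafarpour et al., 2021). Gokhale et al. (2026) give matrix inequalities on the weights that certify contraction of graph recurrent networks over undirected graphs with spectrum in $[0,1]$.

For one fixed network, exact criteria are classical. They reduce unique solvability to the nonsingularity of a box of matrices, which for ReLU is a P-matrix condition (Samelson et al., 1958; Sandberg and Willson, 1969). Recognizing P-matrices is coNP-complete (Coxson, 1994). Our Lemma A.1 is a version of this criterion. We know of no earlier classification or undecidability result for well-posedness over all graphs or hypergraphs.

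### 2.2 Hypergraph Operators and Undecidability

The operator $M$ is due to Zhou et al. (2006), and Feng et al. (2019) used it in neural networks. It equals the operator of a weighted graph with loops (Agarwal et al., 2006). Our results show that well-posedness can nevertheless detect the hyperedge size.

Sälzer and Lange (2023) and Benedikt et al. (2024) prove undecidability of verification problems for finite-depth graph neural networks. Those problems ask whether a specified output occurs, so a reduction can use the activations as logic gates. Well-posedness has no output specification, and the free input $\widetilde X$ sets the slope of every neuron at every node independently. Controlling these slopes is the main difficulty here.

Blondel and Tsitsiklis (2000) prove undecidability at a stability threshold for matrix products, and Hatami and Norine (2011) prove it for inequalities over all graphs. We borrow two standard devices: counter machines (Minsky, 1967) and simulation of machines by piecewise affine maps (Koiran et al., 1994).

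## 3 Preliminaries

### 3.1 Notation

We write $\odot$ for the entrywise product, $\oplus$ for the block-diagonal sum, and $\mathbf 1$ for the constant function. A function on the nodes also denotes the operator of multiplication by it. A set $K\subseteq\mathbb N_{\ge2}$ is *closed under multiples* if $tk\in K$ for all $k\in K$ and all integers $t\ge1$. We abbreviate "recursively enumerable" to r.e.

### 3.2 Hypergraph

A hypergraph $G=(V,E,w)$ is finite and has positive hyperedge weights and positive degrees $\deg v=\sum_{e\ni v}w_e$. These are the admissible hypergraphs of Li et al. (2025), after deleting hyperedges of weight zero. We call $G$ *$k$-uniform* if every hyperedge has $k$ nodes.

Let $\bar g_e$ and $\operatorname{Var}_e g$ be the mean and variance of $g:V\to\mathbb R$ over the nodes of $e$. With $D=\operatorname{Diag}(\deg)$, put
$$(Pg)(v)=\frac1{\deg v}\sum_{e\ni v}w_e\bar g_e,\qquad M=D^{1/2}PD^{-1/2}.$$
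Write $\int g=\sum_v g(v)\deg v$ and $\langle g,h\rangle=\int gh$, with associated norm $\|\cdot\|$. Then
$$\langle g,Ph\rangle=\sum_e w_e|e|\,\bar g_e\bar h_e,\qquad \mathcal E(g):=\langle g,(I-P)g\rangle=\sum_e w_e|e|\operatorname{Var}_e g. \tag{1}$$
Thus $P$ is stochastic and self-adjoint, with $0\preceq P\preceq I$. Each of $\mathcal E(|g|)$, $\mathcal E(Pg)$ and $\|(I-P)g\|^2$ is at most $\mathcal E(g)$. On a connected hypergraph, $\mathcal E$ vanishes only on constants.

### 3.3 Implicit Hypergraph Neural Networks

The implicit layer of an IHGNN with weight matrix $W\in\mathbb R^{d\times d}$ is
$$Z=\phi(MZW+\widetilde X). \tag{2}$$
We call $W$ *well-posed on $G$* if (2) has exactly one solution for every $\widetilde X\in\mathbb R^{V\times d}$, and *ill-posed on $G$* otherwise.

## 4 Well-Posedness Across Hyperedge Sizes

### 4.1 Failure Sets

**Definition 4.1 (Failure set).** The failure set of $W$ is
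$$\mathcal F(W)=\{k\ge2:\ W\text{ is ill-posed on some $k$-uniform hypergraph}\}.$$

**Assumption 4.2.** The set $\Sigma$ of difference quotients of $\phi$ has supremum $1$ and rational infimum $\alpha\in[-1,1)$.

This assumption holds throughout. Since $\Sigma$ is an interval, it contains $(\alpha,1)$. We say that $\phi$ has *closed slopes* if $\Sigma=[\alpha,1]$. Examples are ReLU, leaky ReLU, hard $\tanh$ and the absolute value. For $\tanh$, we have $\Sigma=(0,1)$.

### 4.2 Classification

Our main result is proved in Appendix C.

**Theorem 4.3 (Classification of failure sets).** *Let $\phi$ have closed slopes. A set $K\subseteq\mathbb N_{\ge2}$ is the failure set of a rational matrix if and only if it is r.e. and closed under multiples.*

*More precisely, there is a constant $d_0$ such that, from a program enumerating any $K_0\subseteq\mathbb N_{\ge2}$, one can compute $W\in\mathbb Q^{d_0\times d_0}$ with these properties:*

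1. *For each $r\in K_0$, $W$ is ill-posed on an $r$-uniform hypergraph with unit weights.*
2. *If $W$ is ill-posed on a connected hypergraph, then some $r\in K_0$ divides all of its hyperedge sizes.*

**Remark 4.4 (Examples).** Taking $K$ to be the composite numbers gives a matrix that is well-posed on all $k$-uniform hypergraphs exactly when $k$ is prime. One can replace "prime" by "squarefree", "odd" or "a power of two". Thus safety on graphs does not imply safety at size three, and safety at every odd size does not imply safety on graphs.

### 4.3 Limits of Graph-Agnostic Conditions

Let $\mathcal U_d$ be the set of real $d\times d$ matrices that are well-posed on every hypergraph. The next two results are also proved in Appendix C.

**Corollary 4.5 (Undecidability).** *Let $\phi$ have closed slopes. Membership of a rational matrix in $\mathcal U_{d_0}$ is $\Pi^0_1$-complete. For each fixed $k\ge2$, so is well-posedness on all $k$-uniform hypergraphs, with arbitrary weights or with unit weights.*

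**Theorem 4.6 (No finite algebraic description).** *Let $\phi$ have closed slopes. There are rational matrices $W_0,W_1,W_2$ such that, for real $x\in[1/4,3/4]$, the matrix $W_0+xW_1+x^2W_2$ is well-posed on every hypergraph if and only if $x$ is irrational. Hence $\mathcal U_d$ is not semialgebraic for any sufficiently large $d$.*

**Remark 4.7 (Comparison with prior work).** The sufficient conditions in Section 2.1 are all semialgebraic. By the Tarski–Seidenberg theorem, so is any finite system of polynomial or matrix inequalities with auxiliary variables. No refinement of that kind can be both necessary and sufficient.

### 4.4 Robust Classification

We next ask which patterns persist when the weights are perturbed. Closed slopes are not needed. The proof is in Appendix D.

**Theorem 4.8 (Robust failure sets).** *Let $\alpha\le0$. For $K\subseteq\mathbb N_{\ge2}$, the following are equivalent.*

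1. *For some $d$, every matrix in some nonempty open subset of $\mathbb R^{d\times d}$ has failure set $K$.*
2. *$K$ is closed under multiples and is empty or cofinite.*

*For $\phi=\tanh$, the failure set of every real matrix satisfies (2).*

**Remark 4.9 (A strict hierarchy).** For each $r\ge2$, an open set of matrices has failure set $\{r,r+1,\dots\}$. For ReLU, the full prime pattern cannot hold on an open set, but each of its finite initial segments can.

### 4.5 Construction of the Weights

The constructions share one tool, which turns equations on a hypergraph into a weight matrix.

**Definition 4.10 (Sign system).** Fix finitely many variables. A *word* is a formal product $T_mPT_{m-1}P\cdots PT_1$, where $m\ge1$ and each $T_i$ is $I$ or a variable. An *expression* is a linear combination of words. A *sign system* consists of an integer $\ell\ge2$ and a finite list $\mathcal N$ of expressions. Put $\lambda=1/\ell$. A *solution on $G$* assigns to each variable a function $s:V\to\{\pm1\}$ so that
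$$Ps=\lambda s\ \text{ for every variable }s,\qquad PN\mathbf 1=0\ \text{ for every }N\in\mathcal N.$$
We call the latter equations *tests*.

**Theorem 4.11 (From sign systems to weights).** *Let $\phi$ have closed slopes. From a rational sign system one can compute a rational matrix that is ill-posed on a connected hypergraph exactly when the system has a solution on it.*

The proof is in Appendix B. One channel carries a signal around a feedback loop of gain at most one. Other signals travel as small perturbations of this carrier, so any neuron with an unintended slope lowers the gain. The squared residuals of the tests lower it too. The gain equals one only when every neuron behaves as intended and every test holds.

## 5 Conclusion and Future Work

We classified how the well-posedness of an IHGNN can depend on hyperedge size, both for individual rational matrices and for open sets of matrices. For ReLU, the classification rules out an exact algorithmic test for graph-agnostic well-posedness.

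Two questions remain. We have not optimized the width $d_0$, and the smallest width at which hyperedge size matters is unknown. Also, our undecidability proof uses closed slopes, so it does not settle the decision problem for $\tanh$.

## Appendix A. Preliminaries

### A.1 The Slope Criterion

Given $W$ and $P$, call $\Delta\in[\alpha,1]^{V\times d}$ *singular* if
$$Z=\Delta\odot(PZW) \tag{3}$$
has a nonzero solution. Replacing $Z$ by $D^{1/2}Z$ shows that one may use $M$ in place of $P$. We call the columns of $Z$ *channels*, and the corresponding columns of $PZW$ their *inputs*.

**Lemma A.1 (Slope criterion).** *If no $\Delta$ is singular, then $W$ is well-posed on $G$. If some singular $\Delta$ has all its entries in $\Sigma$, then $W$ is ill-posed on $G$.*

*Proof.* Let $\Psi(Z)=Z-\phi(MZW+\widetilde X)$. For any $Z,Z'$ there is a $\Delta$ with
$$\Psi(Z)-\Psi(Z')=(Z-Z')-\Delta\odot(M(Z-Z')W).$$
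If no $\Delta$ is singular, compactness gives $\|\Psi(Z)-\Psi(Z')\|_F\ge c\|Z-Z'\|_F$ for some $c>0$. So $\Psi$ is injective and has closed image. The image is open by invariance of domain, so $\Psi$ is bijective.

For the second claim, let $\delta\in\Sigma$. For all sufficiently small $|h|$ there is a $p$ with $\phi(p+h)-\phi(p)=\delta h$. Indeed, if $\delta\in\{\alpha,1\}$, then $\phi$ is affine with slope $\delta$ on an interval. Otherwise $\phi'$ takes values on both sides of $\delta$, and we apply the intermediate value theorem to $p\mapsto(\phi(p+h)-\phi(p))/h$.

Now let $Z=\Delta\odot(MZW)\ne0$. For small $\varepsilon>0$, choose $U$ entrywise so that $\phi(U+\varepsilon MZW)=\phi(U)+\varepsilon Z$. With $\widetilde X=U-M\phi(U)W$, both $\phi(U)$ and $\phi(U)+\varepsilon Z$ solve (2). ∎

### A.2 Covers

A hypergraph with operator $P'$ *covers* an operator $P$ on $\mathbb R^V$ if some surjection $\psi$ onto $V$ satisfies $P'(g\circ\psi)=(Pg)\circ\psi$ for all $g$. A singular $\Delta$ for $P$ then pulls back to a singular $\Delta$ for $P'$ with the same entries.

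A finitely supported random vector $(\omega_1,\dots,\omega_k)$ defines a $k$-uniform hypergraph. Its nodes are the pairs $(i,\omega)$ with $\Pr[\omega_i=\omega]>0$. Each outcome gives the hyperedge $\{(i,\omega_i):i\le k\}$, weighted by its probability. Its operator is
$$(P'g)(i,\omega)=\frac1k\sum_{j=1}^k\mathbb E[g(j,\omega_j)\mid\omega_i=\omega]. \tag{4}$$

**Lemma A.2 (Three covers).** *Let $G$ have operator $P$, and let $k\ge2$.*

1. *If $G$ is $k$-uniform, then $P$ has a $tk$-uniform cover for every integer $t\ge1$.*
2. *If $G$ is $k$-uniform with rational weights, then $P$ has a $k$-uniform cover with unit weights.*
3. *For any $G$, the operator $P+(I-P)/k$ has a $k$-uniform cover.*

*Proof.* (1) Replace each node by $t$ copies, and each hyperedge by the set of all copies of its nodes.

(2) Scale the weights to be integers, at most $N$, and take the node set $V\times\mathbb Z_N$. Over $e=\{v_1,\dots,v_k\}$, put all sets $\{(v_i,a_i):i\le k\}$ with $\sum_i a_i\bmod N\in\{0,\dots,w_e-1\}$. Each node above $e$ lies in $w_eN^{k-2}$ of them.

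(3) Choose $e$ with probability proportional to $w_e|e|$, then choose $\omega_1,\dots,\omega_k$ independently and uniformly in $e$. Apply (4). ∎

## Appendix B. From Sign Systems to Weights

In this appendix, variables may take any values $s:V\to[-1,1]$. For such an assignment, define
$$\Phi(g)=\sum_s\Big(\int(1-s^2)g^2+\|(P-\lambda)(sg)\|^2\Big)+\sum_{N\in\mathcal N}\langle Ng,PNg\rangle .$$
Then $\Phi\ge0$, and $\Phi(\mathbf 1)=0$ exactly when the assignment is a solution. All constants below are positive rationals computable from the system and $\alpha$. They never depend on the hypergraph, the slopes or the assignment.

### B.1 Circuits and Error Propagation

A *circuit* with input $g$ is a sequence of steps
$$y_j=a_{j0}\,g+\sum_{1\le i<j}a_{ji}Px_i,\qquad x_j=T_jy_j\qquad(j=1,\dots,L),$$
with output $\sum_jb_jx_j$. Each $T_j$ is $I$ or a variable. The circuit is *read-once* if no variable is used in two steps. Every expression is computed by a circuit with one chain of steps per word, and its coefficients then appear only among the $b_j$.

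Fix a function $f$ and a number $J\ge\mathcal E(f)$. Call $h$ *$C$-tame* for $(f,J)$ if $|h|\le C(|f|+\rho)$ for some $\rho\ge0$ with $\|\rho\|^2\le J$. We say *tame* when $C$ is a constant in the above sense.

**Lemma B.1 (Error propagation).**

1. *Tameness is preserved by sums, by multiplication by functions bounded by a constant, and by $P$.*
2. *If $h,h'$ are tame and $0\le\theta\le2$, then $\int\theta|hh'|\le C(\int\theta f^2+J)$.*
3. *Suppose that step $j$ of a circuit returns $T_jy_j+e_j$, where $|e_j|\le\theta_j|h_j|$, $0\le\theta_j\le2$, and $h_j$ is tame. For tame $h$, the inner product of $h$ with the output changes by at most $C(\sum_j\int\theta_jf^2+J)$.*

*Proof.* (1) For sums, the constants add and we take a convex combination of the remainders $\rho$. Multiplication is immediate. For $P$, the function $\rho_0=\big|P|f|-|f|\big|$ satisfies $\|\rho_0\|^2\le\mathcal E(|f|)\le J$, and
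$$|Ph|\le2C\big(|f|+(\rho_0+P\rho)/2\big).$$

(2) Use $(|f|+\rho)(|f|+\rho')\le2f^2+\rho^2+\rho'^2$.

(3) By linearity, the output changes by $\sum_jB_je_j$, where each $B_j$ is a fixed linear combination of products of $P$ and the $T_i$. By (1), $B_j^*h$ is tame. Apply (2) to $\langle B_j^*h,e_j\rangle$. ∎

### B.2 Removing Repeated Variables

**Lemma B.2 (Read-once circuit).** *One can compute a read-once circuit $R$, in the original variables and some new ones, such that every assignment and every $g$ satisfy*
$$\langle g,Rg\rangle\ge c\,\Phi(g)-C\,\mathcal E(g). \tag{5}$$
*Moreover, every solution of the system extends to an assignment with $R\mathbf 1=0$.*

*Proof.* Tameness refers to $(g,\mathcal E(g))$. Take a circuit with $L$ steps for the expression $R_0=\sum_NN^*PN$, where $N^*$ reverses each word. By adding dummy steps, assume that each variable $s$ is used in $n_s\ge1$ steps.

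*Construction.* Replace each step $j$ that uses $s$ by two steps with new variables $\sigma_j^\pm$, and redefine $x_j$:
$$x_j^\pm=\sigma_j^\pm\,(g\pm\eta_jy_j),\qquad x_j:=\frac{x_j^+-x_j^-}{2\eta_j}.$$
Choose the constants $\eta_j$ in order of $j$. The function $y_j$ is tame by induction, so we can make $\eta_jy_j$ be $\frac1{16L}$-tame. Let $\widetilde R_0g$ be the output of the modified circuit.

Let
$$q(t)=\frac{t(1-t)^{\ell-1}}{\lambda(1-\lambda)^{\ell-1}},\qquad Q=q(P).$$
On $[0,1]$ we have $q\ge0$. We also have $1-q(t)\ge c(t-\lambda)^2$, because $q$ has a unique, nondegenerate maximum at $\lambda$. With sums over $j$ ranging over the steps that used $s$, define
$$v_s=\frac1{2n_s}\sum_j(x_j^++x_j^-),\qquad Rg=\sum_s(g-s\,Qv_s)+\gamma\widetilde R_0g,$$
where $\gamma$ is chosen below. Since $q(0)=0$, extra identity steps make $Qv_s$ available as the input of a step. Each original variable now occurs once, so $R$ is read-once.

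*The penalty terms.* Put
$$\mu_s=\frac s2+\frac1{4n_s}\sum_j(\sigma_j^++\sigma_j^-),\qquad \omega_s=1-\mu_s^2 .$$
At a node where $\mu_s\ge0$, we have $\omega_s\ge1-\mu_s$, so $s$ and all the $\sigma_j^\pm$ lie in $[1-4n_s\omega_s,1]$. The case $\mu_s<0$ is symmetric. Hence any two of these values differ by at most $4n_s\omega_s$, and $1-s^2\le8n_s\omega_s$.

Let $u_s=(sg+v_s)/2$. Then
$$u_s=\mu_sg+\zeta,\qquad \zeta=\frac1{4n_s}\sum_j(\sigma_j^+-\sigma_j^-)\eta_jy_j .$$
So $|\zeta|\le\omega_sh$, where $h=\sum_j|\eta_jy_j|\le(|g|+\rho)/16$ and $\|\rho\|^2\le\mathcal E(g)$. Pointwise,
$$g^2-u_s^2\ge\omega_s\big(g^2-2|g|h-h^2\big)\ge\tfrac12\omega_sg^2-\rho^2 .$$
Since $Q\succeq0$, polarization gives $\langle sg,Qv_s\rangle\le\langle u_s,Qu_s\rangle$. Therefore
$$\langle g,g-sQv_s\rangle\ge\tfrac12\int\omega_sg^2+\langle u_s,(I-Q)u_s\rangle-\mathcal E(g).$$

*The test term.* A modified step returns $x_j=sy_j+e_j$, where
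$$|e_j|\le4n_s\omega_s\big(|g|/\eta_j+|y_j|\big).$$
Lemma B.1(3) gives $|\langle g,(\widetilde R_0-R_0)g\rangle|\le C_0\big(\sum_s\int\omega_sg^2+\mathcal E(g)\big)$. With $\gamma=1/(4C_0)$, we obtain
$$\langle g,Rg\rangle\ge\sum_s\Big(\tfrac14\int\omega_sg^2+c\|(P-\lambda)u_s\|^2\Big)+\gamma\langle g,R_0g\rangle-C\mathcal E(g).$$
Finally, $|u_s-sg|\le\omega_s(4n_s|g|+h)$, so Lemma B.1(2) gives $\|u_s-sg\|^2\le C(\int\omega_sg^2+\mathcal E(g))$. Together with $1-s^2\le8n_s\omega_s$, this yields (5).

Given a solution, set $\sigma_j^\pm=s$ and $g=\mathbf 1$. Then $v_s=s=Qv_s$ and $\widetilde R_0\mathbf 1=R_0\mathbf 1=0$. Hence $R\mathbf 1=0$. ∎

### B.3 Realizing the Circuit

Identity steps must also pass through neurons, whose slopes are arbitrary. We protect them with a similar device.

**Lemma B.3 (Weight matrix).** *One can compute a rational $W$ with a distinguished channel $z_0$ and the following properties.*

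1. *The input of every other channel depends only on earlier channels. Thus, given $\Delta$, an input $f$ to $z_0$ determines all channels and returns a new input $Y_\Delta f$ to $z_0$.*
2. *Every $\Delta$ determines an assignment for which, for all $f$,*
$$\langle f,f-Y_\Delta f\rangle\ge c\big(\mathcal E(f)+\Phi(Pf)\big). \tag{6}$$
3. *If the system has a solution on $G$, then some $\Delta$ is singular.*

*Proof.* Let $a_{ji},b_j,T_j$ describe the circuit $R$. We denote columns of $\Delta$ by $\delta$, with indices.

*Construction.* Put $z_0=\delta_0f$ and $\hat f=Pz_0$. For step $j$, let $y_j=a_{j0}\hat f+\sum_{i<j}a_{ji}Px_i$, and introduce two channels $z_j^\pm$:
$$z_j^\pm=\delta_j^\pm(\hat f\pm\eta_jy_j),\qquad \hat y_j:=\frac{z_j^+-z_j^-}{2\eta_j}.$$
If $T_j=I$, put $x_j=\hat y_j$. Otherwise add a channel $z_j^\circ=\delta_j^\circ y_j$ and put
$$x_j=\frac{2z_j^\circ-(1+\alpha)\hat y_j}{1-\alpha}.$$
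In this case assign to the variable $T_j$ the value $(2\delta_j^\circ-1-\alpha)/(1-\alpha)\in[-1,1]$. This is consistent because $R$ is read-once. The input returned to $z_0$ is
$$Y_\Delta f=\hat f+\beta\sum_j\big(Pz_j^++Pz_j^--2\hat f\big)-\varepsilon\sum_jb_jPx_j .$$
Every input is a fixed linear combination of the functions $Pz$, with $z$ a channel. These coefficients define $W$, and (1) holds.

Put $\theta_0=1-\delta_0$, $\theta_j^\pm=1-\delta_j^\pm$ and $\theta_j=(\theta_j^++\theta_j^-)/2$. All take values in $[0,2]$. Let
$$J=\mathcal E(f)+\int\theta_0f^2,\qquad \Lambda=\sum_{j\ge1}\int\theta_jf^2 .$$
Tameness now refers to $(f,J)$. Choose the new constants $\eta_j$ in order so that $\eta_jy_j$ is $\frac12$-tame. We estimate the three terms of $Y_\Delta f$.

*First term.* Since $\hat f=Pf-P(\theta_0f)$, we have $\|\hat f-f\|\le2\sqrt J$ and
$$\langle f,f-\hat f\rangle=J-\langle(I-P)f,\theta_0f\rangle\ge J-\Big(2\mathcal E(f)\int\theta_0f^2\Big)^{1/2}\ge J/4 .$$

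*Second term.* We have
$$Pz_j^++Pz_j^--2\hat f=2(P-I)\hat f-\sum_\pm P\big(\theta_j^\pm(\hat f\pm\eta_jy_j)\big),$$
and $\langle f,(P-I)\hat f\rangle=-\mathcal E(f)-\langle(I-P)f,\hat f-f\rangle\le2J$.

Write $Pf=f+h_1$ and $\hat f\pm\eta_jy_j=f+\zeta+h_2$, where $|\zeta|\le|f|/2$, $\|h_1\|^2\le J$ and $\|h_2\|^2\le9J$. Pointwise,
$$(f+h_1)(f+\zeta+h_2)\ge f^2/4-5(h_1^2+h_2^2).$$
Multiplying by $\theta_j^\pm$, integrating and summing gives
$$-\sum_j\langle f,Pz_j^++Pz_j^--2\hat f\rangle\ge\Lambda/2-C_1J .$$

*Third term.* We have $|\hat y_j-y_j|\le\theta_j(|\hat f|/\eta_j+|y_j|)$, and $x_j-T_jy_j$ is a constant multiple of $\hat y_j-y_j$. Lemma B.1(3) therefore compares $\langle Pf,\sum_jb_jx_j\rangle$ with $\langle Pf,R\hat f\rangle$. Moreover,
$$\langle Pf,R\hat f\rangle=\langle Pf,RPf\rangle-\langle PR^*Pf,\theta_0f\rangle,$$
and the last inner product is at most $CJ$ by Lemma B.1(2). Using (5) and $\mathcal E(Pf)\le J$, we get
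$$\Big\langle f,\sum_jb_jPx_j\Big\rangle\ge c\,\Phi(Pf)-C_2(\Lambda+J).$$

Choose $\beta=1/(16C_1)$ and $\varepsilon=\min\{1/16,\beta/2\}/C_2$. The three estimates give $\langle f,f-Y_\Delta f\rangle\ge J/8+\varepsilon c\,\Phi(Pf)$, which proves (2).

For (3), take the assignment with $R\mathbf 1=0$ and choose the $\delta_j^\circ$ to realize it. Set all other slopes to $1$ and take $f=\mathbf 1$. The circuit then runs without error, and $z_j^++z_j^-=2\cdot\mathbf 1$. Hence $Y_\Delta\mathbf 1=\mathbf 1$, which gives a nonzero solution of (3). ∎

**Proof of Theorem 4.11.** Take $W$ from Lemma B.3. A solution of the system makes $W$ ill-posed, by Lemmas B.3(3) and A.1.

Conversely, if $W$ is ill-posed, then (3) has a nonzero solution for some $\Delta$. Let $f$ be the input to $z_0$. Then $f=Y_\Delta f$, and $f\ne0$ by Lemma B.3(1). By (6), $\mathcal E(f)=\Phi(Pf)=0$. On a connected hypergraph, $f$ is therefore a nonzero constant, so $\Phi(\mathbf 1)=0$. ∎

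**Remark B.4 (Dependence on coefficients).** The width of $W$ depends only on $\ell$, the variables and the formal list of words. The proofs also apply to real coefficients, and the constants need only an upper bound on their absolute values. The coefficients of $R_0$ enter only through output coefficients of circuits. So, once that bound is fixed, $W$ is an affine function of them with rational coefficients.

## Appendix C. Classification of Failure Sets

### C.1 Uniform Hypergraphs with Prescribed Eigenfunctions

**Lemma C.1 (Realization).** *Let $P_0$ be a rational stochastic matrix with diagonal entries at least $3/4$, reversible for a positive rational distribution $\pi$. Let $a,r,\ell$ be integers with $\ell\ge2$ and*
$$1\le r/\ell\le\min\{a,r-a\}. \tag{7}$$
*Put $\lambda=1/\ell$. Then $P_0$ has an $r$-uniform cover with rational weights, covering map $\psi$, and $\{\pm1\}$-valued functions $\sigma,\tau,\tau'$ such that:*

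1. *$P(\sigma\cdot g\circ\psi)=\lambda\,\sigma\cdot g\circ\psi$ for every $g$;*
2. *$P\tau=\lambda\tau$, $P\tau'=\lambda\tau'$, and $P\frac{1+\tau\tau'}2=\frac ar\mathbf 1$.*

*Proof.* The matrix $A=I-\frac2{1-\lambda}(I-P_0)$ is stochastic and reversible, because $\frac2{1-\lambda}\le4$. Put $\beta=(\lambda r-1)/(r-1)$. We apply (4) to random triples $\omega_i=(v_i,\sigma_i,\tau_i)$ for $i\le r$.

With probability $\beta$, all $v_i$ equal one sample from $\pi$, and all $\sigma_i$ equal one independent uniform sign. Otherwise, draw $(u,u')$ with probability $\pi(u)A(u,u')$, let each $v_i$ be $u$ or $u'$ by an independent fair coin, and take independent uniform signs $\sigma_i$.

The law of $(v_i,\sigma_i)$ is the same in both cases. So for $j\ne i$,
$$\mathbb E[\sigma_jg(v_j)\mid v_i,\sigma_i]=\beta\sigma_ig(v_i),\qquad \mathbb E[g(v_j)\mid v_i,\sigma_i]=\Big(g-\tfrac{1-\beta}2(I-A)g\Big)(v_i).$$
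Let $\psi$ and $\sigma$ be the first two coordinates of a triple. Since $1+(r-1)\beta=\lambda r$, formula (4) gives (1) and the covering property.

Choose the $\tau_i$ independently of all this. Split the indices into two blocks, of sizes $a$ and $r-a$, and treat the blocks independently. In a block of size $b>1$, use one common uniform sign with probability $(\lambda r-1)/(b-1)$, and independent uniform signs otherwise. This is a probability by (7). In a block of size $1$, use a uniform sign; here (7) forces $\lambda r=1$.

Let $\tau$ be the third coordinate. By (4), the product of $\tau$ with the indicator of either block is a $\lambda$-eigenfunction. Let $\tau'=\tau$ on the first block and $\tau'=-\tau$ on the second. Then $(1+\tau\tau')/2$ is the indicator of the first block, which proves (2). ∎

Let $\mathcal S(\ell,x)$ be the system with variables $\tau,\tau'$ and the single expression
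$$N=(\tfrac12-x)I+\tfrac\ell2\,\tau P\tau' .$$
When $P\tau'=\lambda\tau'$, we have $N\mathbf 1=\frac{1+\tau\tau'}2-x$. By (1), the test then says that $\tau=\tau'$ on exactly a fraction $x$ of every hyperedge.

**Proof of Theorem 4.6.** Apply Theorem 4.11 to $\mathcal S(4,x)$. By Remark B.4, the resulting matrix is a quadratic polynomial in $x$ with rational coefficients.

If it is ill-posed on a hypergraph, then it is ill-posed on a component. The system has a solution there, so $x$ is rational. Conversely, write a rational $x\in[1/4,3/4]$ as $a/r$ with $r\ge4$. Then (7) holds, and Lemma C.1 with a one-state $P_0$ gives a solution.

The irrationals in an interval are not a semialgebraic set, so $\mathcal U_d$ is not semialgebraic. Adding a zero block extends this to all larger widths. ∎

### C.2 A Machine That Reads a Denominator

An *affine machine* has a parameter $x\in[0,1]$, registers $\xi\in[0,1]^m$, a rational initial point $\xi^0$, and finitely many rules, some of which are *final*. A rule $\rho$ has guards $G_{\rho,j}(\xi,x)\ge0$ for $j\le m'$ and an update $U_\rho(\xi,x)$. All these maps are rational and affine. The guards include $0\le\xi_i\le1$, and are scaled to be at most $1$ on $[0,1]^{m+1}$.

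The machine *accepts* $x$ if there is a run $(\xi^t,\rho_t)_{t=0}^T$ from $\xi^0$ in which all guards hold, $\xi^{t+1}=U_{\rho_t}(\xi^t,x)$, and exactly the last rule is final. We always include a *clock* register, which starts at $1$ and is halved by every rule.

**Lemma C.2.** *From a program enumerating $K_0\subseteq\mathbb N_{\ge2}$, one can compute an affine machine that accepts exactly the rationals in $[0,1]$ whose reduced denominator lies in $K_0$. Only $\xi^0$ depends on the program.*

*Proof.* Every r.e. relation is the halting set of a counter machine (Minsky, 1967). Fix one that, given a program index and integers $a,r\ge0$, halts exactly when $\gcd(a,r)=1$ and $r\in K_0$.

Store a counter value $n$ as $2^{-n}$. An increment halves the register. A zero test is the guard $\xi_i=1$. A decrement has guard $\xi_i\le1/2$ and doubles the register. One more register stores the control state as one of finitely many rationals. Halting is a final rule.

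Begin in an extra control state, with $a=r=0$ and a register $y=0$. This state has three rules:

- Add $x$ to $y$ and increment $r$.
- Add $x-1$ to $y$ and increment both $r$ and $a$.
- If $y=0$, start the counter machine.

The invariant $y=rx-a$ shows that every accepted $x$ has the stated form. Conversely, if $x=a/r$ in lowest terms with $r\in K_0$, then keeping $y\in[0,1)$ reaches this pair $(a,r)$ with $y=0$. ∎

### C.3 Encoding Runs by Tests

Call a function of the form $PN\mathbf 1$ *readable*. Readable functions include $\mathbf 1$. They are closed under linear combinations, under $P$, and under $y\mapsto P(sy)$ for a variable $s$. A test states that a readable function vanishes.

**Lemma C.3 (Reading a product).** *Let $y$ be readable, let $s$ be a $\{\pm1\}$-valued variable, and put $y'=\ell P(sy)$. The tests*
$$Py'=\lambda y',\qquad P(sy')=Py$$
*hold if and only if $P(sy)=\lambda sy$. In that case $sy$ equals the readable function $y'$.*

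*Proof.* If $P(sy)=\lambda sy$, then $y'=sy$ and both tests hold. Conversely, put $h=sy-y'$. The tests say that $h$ and $sh$ lie in $\ker P$. Both $y$ and $y'$ lie in the range of $P$, which is orthogonal to $\ker P$. Hence $\|h\|^2=\langle y,sh\rangle-\langle y',h\rangle=0$. ∎

To *declare* the product $sy$ means to add these two tests to the system.

Given a finite set of colors, introduce a variable $\sigma$ and a variable $s_b$ for each color $b$. Put $\chi_b=(1+\sigma s_b)/2$, which takes values in $\{0,1\}$. Call $h=y_0+\sum_b\chi_by_b$ *local* if $y_0$ and all $y_b$ are readable. Then
$$\sigma h=\sigma y_0+\tfrac12\sum_b(\sigma y_b+s_by_b)$$
is readable once these products are declared. So $h=0$ can be imposed as a test, and $Ph=P(\sigma\cdot\sigma h)$ is readable. Once we impose $\sum_b\chi_b=\mathbf 1$, every node has exactly one color, and local functions are also closed under multiplication by each $\chi_b$.

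**Lemma C.4 (Simulation).** *From an affine machine and $\ell\ge2$, one can compute a sign system with these properties.*

1. *If the system has a solution on a connected hypergraph, then the machine accepts some $x$ such that $x|e|\in\mathbb Z$ for every hyperedge $e$.*
2. *If the machine accepts $a/r$ and (7) holds, then the system has a solution on an $r$-uniform hypergraph with rational weights.*

*Proof.* An *active* color specifies a rule, a phase in $\mathbb Z_3$, and whether the node is initial. There are also *storage* colors $1,\dots,m+m'$. We write $\chi_{\rm act}$, $\chi_{\rm init}$, $\chi_{\rm fin}$, $\chi_\rho$ and $\chi_{[p]}$ for the indicators of the active nodes, the initial nodes, the nodes with a final rule, the nodes with rule $\rho$, and the nodes of phase $p$.

Add two variables $\tau,\tau'$. With $\kappa=1/(4(m+m'+3))$, define
$$X=\tfrac12+\tfrac\ell2P(\tau P\tau'),\qquad \xi_i=\kappa^{-1}P\chi_i\quad(i\le m+m').$$
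Write $\xi=(\xi_1,\dots,\xi_m)$, and put
$$\xi^+=\sum_\rho\chi_\rho U_\rho(\xi,X),\qquad F=\sum_{p\in\mathbb Z_3}\chi_{[p]}P\chi_{[p+1]} .$$
Impose the following tests for all rules $\rho$, all $i\le m$ and all $j\le m'$, together with the declarations needed to express them.

- **(T1)** $\sum_b\chi_b=\mathbf 1$ and $PX=X$.
- **(T2)** $(1-\chi_{\rm act})(P\chi_{\rm act}-\kappa)=0$.
- **(T3)** $F\mathbf 1=\kappa(\chi_{\rm act}-\chi_{\rm fin})$ and $F^*\mathbf 1=2\kappa(\chi_{\rm act}-\chi_{\rm init})$.
- **(T4)** $\chi_{\rm init}(\xi_i-\xi_i^0)=0$ and $\chi_\rho\big(G_{\rho,j}(\xi,X)-\xi_{m+j}\big)=0$.
- **(T5)** $F\xi_i=\kappa(\chi_{\rm act}-\chi_{\rm fin})\xi_i^+$ and $F^*\xi_i^+=2\kappa(\chi_{\rm act}-\chi_{\rm init})\xi_i$.

*Proof of (1).* By (T1) and connectedness, $X=P\frac{1+\tau\tau'}2$ is a constant $x\in[0,1]$. By (1), the indicator $\frac{1+\tau\tau'}2$ has mean $x$ on every hyperedge. So $x|e|\in\mathbb Z$.

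By (T2), there is an active node. Integrating (T3) and using $\int F\mathbf 1=\int F^*\mathbf 1$ gives
$$2\int\chi_{\rm init}=\int\chi_{\rm act}+\int\chi_{\rm fin}>0,$$
so there is an initial node.

Write $v\to v'$ when the matrix entry $F(v,v')$ is positive. Both nodes are then active. By (T3), every active node with a nonfinal rule has an outgoing arrow. By (T3) and (T5),
$$\begin{aligned}
\sum_{v,v'}\deg(v)F(v,v')\big(\xi_i(v')-\xi_i^+(v)\big)^2
&=\langle F^*\mathbf 1,\xi_i^2\rangle-2\langle\xi_i^+,F\xi_i\rangle+\langle F\mathbf 1,(\xi_i^+)^2\rangle\\
&=\langle F^*\xi_i^+,\xi_i\rangle-2\langle\xi_i^+,F\xi_i\rangle+\langle F\xi_i,\xi_i^+\rangle=0 .
\end{aligned}$$
So every arrow performs the correct update.

Follow arrows from an initial node. By (T4), the registers start at $\xi^0$, and all guards hold because $\xi_{m+j}\ge0$. The clock prevents a node from repeating. Since $V$ is finite, the path reaches a final rule, and the machine accepts $x$.

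*Proof of (2).* Take an accepting run for $x=a/r$, and put $\xi^t_{m+j}=G_{\rho_t,j}(\xi^t,x)\in[0,1]$. We build a reversible chain with states $0,\dots,T$ and one state $o_i$ for each $i\le m+m'$ such that $\sum_t\xi_i^t>0$.

Give the states the masses $\pi(t)=2^{-t}$ and $\pi(o_i)=\sum_t2^{-t}\xi_i^t$. Join $t$ to $t+1$ with conductance $\kappa2^{-t}$, and $t$ to $o_i$ with conductance $\kappa2^{-t}\xi_i^t$. Off the diagonal, let $P_0(u,u')$ be the conductance divided by $\pi(u)$. Put the remaining probability on the diagonal. Then
$$P_0(t,t+1)=\kappa,\quad P_0(t+1,t)=2\kappa,\quad P_0(t,o_i)=\kappa\xi_i^t,\quad \sum_tP_0(o_i,t)=\kappa .$$
The diagonal entries are at least $3/4$ by the choice of $\kappa$.

Give $o_i$ the color $i$. Give $t$ the rule $\rho_t$ and the phase $t\bmod 3$, with only $t=0$ initial. Then $\xi_i(t)=\xi_i^t$. Also $Fg(t)=\kappa g(t+1)$ for $t<T$ and $F^*g(t)=2\kappa g(t-1)$ for $t>0$, and both vanish at all other states. So (T1)–(T5) hold for $P_0$ with $X=x$.

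Normalize $\pi$ and apply Lemma C.1. Pull the colors back along $\psi$, and set $s_b=\sigma(2\chi_b-1)$. All variables are $\lambda$-eigenfunctions, and $X=a/r$. By induction along the construction of the tests, every declared product has the form $\sigma\cdot g\circ\psi$. So the declarations hold by Lemma C.3, and (T1)–(T5) pull back. ∎

### C.4 Proofs of the Main Results

**Proof of Theorem 4.3.** *Necessity.* Lemmas A.1 and A.2(1) show that $\mathcal F(W)$ is closed under multiples. For rational $W$ and a fixed incidence structure, the existence of positive weights and a singular $\Delta$ is a first-order sentence over the reals. It is decidable (Tarski, 1951). Enumerating incidence structures therefore enumerates $\mathcal F(W)$.

*Construction.* Take the machine of Lemma C.2. Apply Lemma C.4 and Theorem 4.11 for each $\ell\in\{2,3,4,6\}$, and let $W$ be the direct sum of the four matrices. The program affects only coefficients, so the width is a constant $d_0$ by Remark B.4.

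If $W$ is ill-posed on a connected hypergraph, then so is one of its blocks. Lemma C.4(1) gives a reduced fraction $a/r$ with $r\in K_0$ and $a|e|/r\in\mathbb Z$ for every $e$. So $r$ divides every $|e|$, which is property (2).

For property (1), given $r\in K_0$, choose $a$ and $\ell$ as follows.

| $r$ | $a$ | $\ell$ |
|---|---|---|
| $2,3,6$ | $1$ | $r$ |
| odd, $r\ge5$ | $(r-1)/2$ | $4$ |
| $r\equiv0\pmod4$ | $r/2-1$ | $4$ |
| $r\equiv2\pmod4$, $r\ge10$ | $r/2-2$ | $4$ |

In each case $\gcd(a,r)=1$ and (7) holds. Lemmas C.4(2) and B.3(3) give a singular $\Delta$ on an $r$-uniform hypergraph with rational weights. Lemmas A.2(2) and A.1 then give property (1).

Together with closure under multiples, the two properties show that $\mathcal F(W)$ is the set of multiples of elements of $K_0$. Taking $K_0=K$ proves sufficiency. ∎

**Proof of Corollary 4.5.** The enumeration above shows that each problem is in $\Pi_1^0$. Given a Turing machine, let $K_0=\{k\}$ if it halts and $K_0=\emptyset$ otherwise. A program enumerating $K_0$ is computable from the machine. If the machine halts, the matrix from Theorem 4.3 is ill-posed on a $k$-uniform hypergraph with unit weights. Otherwise it is well-posed on every hypergraph. ∎

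## Appendix D. Robust Failure Sets

Assume $\alpha\le0$. Let $\mathcal D(W,P,\Delta)$ be the determinant of the map $Z\mapsto Z-\Delta\odot(PZW)$. It is affine in each entry of $\Delta$ and equals $1$ at $\Delta=0$. Call $W$ *strictly singular* for $P$ if $\mathcal D<0$ somewhere on the cube $[\alpha,1]^{V\times d}$.

**Lemma D.1 (Strict singularity).**

1. *If $W$ is strictly singular for $P$, then it is ill-posed on every cover of $P$.*
2. *If a singular $\Delta$ has all its entries in $(\alpha,1)\cup\{0\}$, then $W$ is strictly singular. In particular, if $W$ has any singular $\Delta$, then $tW$ is strictly singular for every $t>1$.*
3. *If $W$ is strictly singular on a $k$-uniform hypergraph, then $\mathcal F(W)$ contains all multiples of $k$ and all large integers.*

*Proof.* (1) By continuity, $\mathcal D$ takes both signs in the open cube, so it vanishes there. Pull this $\Delta$ back and apply Lemma A.1.

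(2) Suppose that $\mathcal D\ge0$ on the cube. A nonnegative affine function on an interval that vanishes at an interior point vanishes identically. So we can move the entries of $\Delta$ to $0$ one at a time while keeping $\mathcal D=0$. This contradicts $\mathcal D=1$ at $\Delta=0$. For $tW$, use $\Delta/t$.

(3) By continuity, $W$ is strictly singular for $P+(I-P)/k'$ whenever $k'$ is large. Apply (1) and Lemma A.2. ∎

Call $W$ *stable* on a class of hypergraphs if there is a constant $C$ such that, on every member and for every $\Delta$,
$$Z=\Delta\odot(PZW+U)\quad\Longrightarrow\quad\|Z\|\le C\|U\| .$$
Here $\|Z\|^2$ is the sum of the squared norms of the columns. Stability implies well-posedness by Lemma A.1, and it is preserved by direct sums. It is also an open condition: if $\|W'-W\|_2\le1/(2C)$, then absorbing $PZ(W'-W)$ into $U$ shows that $W'$ is stable with constant $2C$.

**Lemma D.2 (Stable divisibility test).** *Let $W_r$ be the matrix of Lemma B.3 for $\mathcal S(r,1/r)$. It has a singular $\Delta$ on an $r$-uniform hypergraph. If $r\nmid k$, then it is stable on the class of $k$-uniform hypergraphs.*

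*Proof.* The first claim follows from Lemma C.1, with $a=1$ and $\ell=r$, and Lemma B.3(3).

For the second, let constants depend also on $k$. Given $\tau,\tau':V\to[-1,1]$, round them to nearest signs $t,t'$. Put $\chi=(1+tt')/2$ and $h=(\chi-1/r)g$. Then
$$Ng-h=\tfrac r2\,\tau(P-\lambda)(\tau'g)+\tfrac12(\tau\tau'-tt')g .$$
Since $|\tau-t|\le1-\tau^2$, and likewise for $\tau'$, we get $\|Ng-h\|^2\le C\Phi(g)$. Hence $\langle h,Ph\rangle\le C\Phi(g)$.

On each hyperedge, $|\bar\chi_e-1/r|\ge1/(rk)$ because $r\nmid k$. Also $|\bar h_e-(\bar\chi_e-1/r)\bar g_e|^2\le\operatorname{Var}_eg$. Therefore
$$\bar g_e^{\,2}\le2(rk)^2\big(\bar h_e^{\,2}+\operatorname{Var}_eg\big).$$
Summing with (1) gives $\|g\|^2\le C(\Phi(g)+\mathcal E(g))$. Take $g=Pf$ and use $\|f\|^2\le2\|Pf\|^2+2\mathcal E(f)$. Then (6) gives
$$\|f\|^2\le C\langle f,f-Y_\Delta f\rangle. \tag{8}$$

Now let $Z=\Delta\odot(PZW_r+U)$, and let $f$ be the column of $PZW_r+U$ that feeds $z_0$. The other channels follow from $f$ and $U$ by a fixed finite recursion of uniformly bounded linear maps. Hence $\|Z\|\le C(\|f\|+\|U\|)$ and $\|f-Y_\Delta f\|\le C\|U\|$. By (8), $\|f\|\le C\|U\|$, which proves stability. ∎

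**Proof of Theorem 4.8.** *(1) implies (2).* Let $W$ lie in the open set and let $k\in K$. By Lemma A.1, $W$ has a singular $\Delta$ on a $k$-uniform hypergraph. For $t>1$ close to $1$, the matrix $tW$ lies in the open set and is strictly singular. By Lemma D.1(3), $K=\mathcal F(tW)$ contains all multiples of $k$ and all large integers.

*(2) implies (1).* For $K=\emptyset$, take the open set $\|W\|_2<1$. Now let $K$ be cofinite and closed under multiples. Let $\mathcal G$ be the class of $k$-uniform hypergraphs with $k\in\mathbb N_{\ge2}\setminus K$. There are finitely many such $k$, and no $r\in K$ divides any of them.

By Lemmas D.2 and D.1(2), for each $r\in K$ there is a $t_r>1$ such that $W_r'=t_rW_r$ is stable on $\mathcal G$ and strictly singular on an $r$-uniform hypergraph. Fix $r_0\in K$. By continuity, there are a hypergraph operator $P$, a matrix $\Delta$ and an integer $L\ge r_0$ with
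$$\mathcal D\big(W'_{r_0},\,P+h(I-P),\,\Delta\big)<0\qquad\text{for all }h\in[0,1/L]. \tag{9}$$
Put $W=\bigoplus_{r\in K,\ r\le L}W_r'$. All matrices near $W$ are stable on $\mathcal G$, so their failure sets lie in $K$.

Setting the slopes to zero outside one block leaves only the determinant of that block. So $W$ inherits (9) and the finitely many negative determinants for $r\in K$ with $r\le L$. By continuity and compactness of $[0,1/L]$, all these inequalities hold on one neighborhood of $W$. Lemmas D.1(1) and A.2(3) show that the failure sets on this neighborhood contain $K$.

*The case of $\tanh$.* Brouwer's theorem gives a solution of (2) for every input, so ill-posedness means that some input has two solutions. Their difference gives a singular $\Delta$ with entries in $\Sigma=(0,1)$. Lemma D.1(2) and (3) complete the proof. ∎
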